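\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vol}{\operatorname{vol}}

\title{Distortion Inequalities for Barron-type Spaces:\\ Which Norms Can Two-Layer Networks Approximate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barron-type spaces describe functions that two-layer neural networks approximate efficiently in high dimensions, but it is hard to tell which targets are close to functions of small Barron norm. We give a geometric answer when the target is a norm. Let $N$ be any norm on $\RR^d$, with unit ball $\Omega$, and let $c_p(\Omega)$ be the least distortion of a linear embedding of $(\RR^d,N)$ into $L_p$. Suppose that $N-d^{-2}\le f\le KN+d^{-2}$ on $\Omega$, where $f$ has Barron norm, spectral Barron norm or width at most $M$. In the last case the activations and weights are arbitrary. We prove that
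\[
c_1(\Omega)\lesssim \log^2(dM)\,(\log d)^3\exp\big(5\sqrt{\log d\,\log K}\big).
\]
Thus, up to polylogarithmic distortion, the norms that can be approximated to accuracy $\epsilon$ with $\mathrm{poly}(d,1/\epsilon)$ neurons are exactly those of subspaces of $L_1$. For bounded classifiers that separate $\Omega/K$ from the exterior of $\Omega$ on a large dilate of $\Omega$, we prove $c_p(\Omega)\lesssim_p K\log^2(dM)$ for $0<p<1$. This inequality is tight up to constants. In the first inequality, the exponent $2$ and the order $\sqrt{\log d\log K}$ are both optimal.
\end{abstract}

\section{Introduction}

Consider a two-layer neural network of width $m$ on $\RR^d$, $d\ge2$:
\begin{equation}\label{eq:net}
f(x)=\sum_{j=1}^m a_j\sigma(w_j^Tx+b_j).
\end{equation}
Our reference activation is ReLU$^s$, $\sigma(z)=\max(0,z)^s$, where the positive integer $s$ is fixed throughout. Since the work of Barron \cite{Bar93}, a basic question has been which targets such networks can approximate with a width that is polynomial in the dimension and the inverse accuracy.

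Two families of norms give sufficient conditions \cite{Bar93,EMW22,Wu23}. For a compact set $U\subset\RR^d$, write $\|v\|_U=\sup_{x\in U}|v^Tx|$. The Barron norm and the spectral Barron norms of $f:U\to\RR$ are
\[
\|f\|_{\cB_s(U)}=\inf_\rho\EE_\rho\big[|a|(\|w\|_U+|b|)^s\big],\qquad
\|f\|_{\cF_r(U)}=\inf_\mu\int(1+\|\xi\|_U)^r\dd|\mu|(\xi).
\]
The infima are over probability measures $\rho$ with $f(x)=\EE_{(a,w,b)\sim\rho}[a\sigma(w^Tx+b)]$ on $U$, and over complex measures $\mu$ with $f(x)=\int e^{i\xi^Tx}\dd\mu(\xi)$ on $U$. The embedding theorem of Wu \cite{Wu23} gives
\begin{equation}\label{eq:wu}
\|f\|_{\cF_0(U)}\le\|f\|_{\cF_{s-1/2}(U)}\lesssim_s\|f\|_{\cB_s(U)}\lesssim_s\|f\|_{\cF_{s+1}(U)},
\end{equation}
with constants that depend on neither $d$ nor $U$.

These norms are infima over representations, so \eqref{eq:wu} alone does not tell us whether a given target is easy. Lower bounds have mostly been obtained one target at a time. Examples are oscillating radial functions \cite{ES16,LGM17}, functions of an inner product \cite{Dan17}, radial bump functions \cite{Woj22}, the maximum \cite{SRV24}, and parity-type functions \cite{ZR26}. One would like a criterion that applies to a large class of targets and is stated in terms of their own geometry.

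The uniformity of \eqref{eq:wu} in the domain suggests such a class. Let $\Omega\subset\RR^d$ be an origin-symmetric convex body and let
\[
N(x)=\min\{t\ge0:x\in t\Omega\}.
\]
The norm $\|\cdot\|_\Omega$ in the definition of the Barron-type spaces is the dual of $N$. We ask when two-layer networks can approximate $N$ itself, and when they can recognize the set $\Omega$. Our answers hold for each of the usual ways of measuring a network.

\begin{definition}\label{def:size}
Let $M\ge1$. A function $f:U\to\RR$ has \emph{size at most $M$} on $U$ if at least one of the following holds:
\begin{itemize}
\item[(a)] $\|f\|_{\cB_s(U)}\le M$;
\item[(b)] $\|f\|_{\cF_0(U)}\le M$;
\item[(c)] $f(x)=\sum_{j=1}^mg_j(w_j^Tx)$, where $m\le M$ and the $g_j:\RR\to\RR$ are locally bounded Borel functions.
\end{itemize}
It has \emph{strong size at most $M$} if it is a ReLU$^s$ network \eqref{eq:net} of width at most $M$ that satisfies both (a) and (b).
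\end{definition}

Our lower bounds are for size, and our constructions are for strong size. Case (c) puts no bound on the weights and allows each neuron its own activation function.

\begin{definition}
For $0<p\le1$, the \emph{$L_p$ distortion} $c_p(\Omega)$ is the infimum of the numbers $D$ for which some random vector $W$ satisfies
\[
N(x)\le\big(\EE|W^Tx|^p\big)^{1/p}\le DN(x)\qquad\text{for all }x\in\RR^d.
\]
\end{definition}

This is the usual distortion of linear embeddings into $L_p$. John's theorem and a Gaussian $W$ give $c_p(\Omega)\le\sqrt d$. The function $\EE|W^Tx|$ is an infinitely wide ReLU network with no biases and nonnegative outer coefficients. Hence $c_1(\Omega)$ measures what a network achieves \emph{without cancellation} between neurons. The problem is to determine how much cancellation can add.

\subsection{Our Contribution}

We use $X\lesssim Y$ for $X\le CY$. Here and below, $C$ denotes a constant that depends only on $s$, and a subscript records any further dependence.

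\begin{theorem}\label{thm:norm}
Let $K\ge1$. Suppose that $f$ has size at most $M$ on $\Omega$ and
\begin{equation}\label{eq:approx}
N(x)-d^{-2}\le f(x)\le KN(x)+d^{-2}\qquad\text{for all }x\in\Omega.
\end{equation}
Then
\[
c_1(\Omega)\lesssim\log^2(dM)\,(\log d)^3\exp\big(5\sqrt{\log d\,\log K}\big).
\]
\end{theorem}

The case $K=1$ is ordinary uniform approximation, and there the exponential factor equals one.

For classification, we say that $f$ \emph{separates $\Omega$ with gap $K\ge1$ on $R\Omega$} if
\[
|f|\le1\ \text{ on }R\Omega,\qquad f\le\tfrac13\ \text{ where }N\le1/K,\qquad f\ge\tfrac23\ \text{ where }1\le N\le R.
\]

\begin{theorem}\label{thm:sep}
Let $0<p<1$. Suppose that $f$ separates $\Omega$ with gap $K$ on $R\Omega$ and has size at most $M$ there.
\begin{itemize}
\item[(i)] If $R=d^2$, then $c_p(\Omega)\lesssim_pK\log^2(dM)$ and $c_1(\Omega)\lesssim K\log^2(dM)\log d$.
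\item[(ii)] If $f$ satisfies (a) or (b) of Definition \ref{def:size} and $R\ge C\log^2(2M)$, then the dimension-free bound $c_p(\Omega)\lesssim_pK\log^2(2M)$ holds.
\end{itemize}
Conversely, for $0<p\le1$, some network of strong size $\lesssim_pd^C$ separates $\Omega$ on $d^2\Omega$ with gap $K\lesssim_pc_p(\Omega)$.
\end{theorem}

Together the two theorems give a characterization.

\begin{corollary}\label{cor:char}
For a sequence of norms $N_d$ on $\RR^d$ with unit balls $\Omega_d$, the following are equivalent.
\begin{itemize}
\item[(i)] $c_1(\Omega_d)\le(\log d)^{O(1)}$ as $d\to\infty$.
\item[(ii)] There are norms $N_d'$ with $N_d\le N_d'\le(\log d)^{O(1)}N_d$ that can be uniformly approximated on their unit balls, to any accuracy $\epsilon\in(0,1)$, at size $(d/\epsilon)^{O(1)}$.
\item[(iii)] The body $\Omega_d$ can be separated on $d^2\Omega_d$ with gap $(\log d)^{O(1)}$ at size $d^{O(1)}$.
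\end{itemize}
The equivalence is unchanged if size is replaced by strong size, or if quasi-polynomial size is allowed.
\end{corollary}

Every polynomial lower bound on $L_1$ distortion now gives a stretched-exponential lower bound for two-layer networks. For example, $\ell_r^d$ has $c_1=1$ for $1\le r\le2$ and $c_1\gtrsim d^{1/2-1/r}$ for $r>2$. So the $\ell_r$ norm can be approximated at size $\mathrm{poly}(d,1/\epsilon)$ exactly when $r\le2$. The nuclear norm on $n\times n$ matrices has $c_1\gtrsim\sqrt n$ \cite{Pis78}. Achieving \eqref{eq:approx} for it with any fixed $K$ therefore requires width $\exp(n^{1/4-o(1)})$, whatever the activations and weights. Separating its unit ball with gap $n^{1/2-\delta}$ requires width $\exp(n^{\delta/2-o(1)})$, whereas gap $O(\sqrt n)$ is possible at polynomial width.

Theorem \ref{thm:norm} also has a purely geometric consequence. Suppose that a symmetric convex body $P$ satisfies $P+Z_1=Z_2\subset MP$ for centered zonoids $Z_1,Z_2$. Then $P$ is within Banach--Mazur distance $C\log^2(dM)(\log d)^3$ of a zonoid. The obvious bound is $M$.

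The closest earlier result is due to Andoni, Krauthgamer and Razenshteyn \cite{AKR18}. They proved that if distances in $N$ can be tested with gap $K$ using $b$ bits of randomized communication, then $c_p(\Omega)\lesssim_pKb$ and $c_1(\Omega)\lesssim Kb\log d$. A separator on all of $\RR^d$ with spectral norm $M$ gives such a test by sampling about $M^2$ frequencies. The resulting bound, about $KM^2$, is no better than John's once $M\ge d^{1/4}$. Theorem \ref{thm:sep} improves this dependence on $M$ exponentially, and this is what makes networks of polynomial size accessible. The proof also extends the theorem of \cite{AKR18} to quantum communication, with $b^2$ in place of $b$ (Corollary \ref{cor:quantum}).

Some of our steps have known sources. Convex duality is used in a similar way in \cite{AKR18}, and the passage from negative definite functions to linear embeddings is classical \cite{AMM85}. Our use of Markov's inequality follows the polynomial method \cite{NS94,Raz03}. Case (c) is reduced to case (b) by the standard bound on the trace norm in terms of rank; a different rank argument for unrestricted ridge sums appears in \cite{ZR26}. The new idea is that a large distortion produces a family of Poisson averages along which \emph{every} Barron function is bounded and analytic in a large half-plane. We use this at one scale for Theorem \ref{thm:sep} and iterate it across scales for Theorem \ref{thm:norm}.

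\paragraph*{Tightness.}
Let $k\ge2$ and $d=k^2$. For a $k\times k$ matrix $x$ with rows $x_1,\dots,x_k$, let $\Omega_q$ be the unit ball of the mixed norm $\big\|(\|x_1\|_1,\dots,\|x_k\|_1)\big\|_q$.

\begin{proposition}\label{pro:tight}
For $0<p\le1$ and $1\le q\le\infty$ we have $c_p(\Omega_q)\ge(0.3)^{1/p}k^{1-1/q}$. Moreover:
\begin{itemize}
\item[(i)] There is an absolute constant $K_0$ such that for $K_0\le K\le k$, strong size $d^C\exp(C\sqrt{k/K})$ suffices to separate $\Omega_\infty$ with gap $K$ on $d^2\Omega_\infty$. The same strong size suffices to achieve \eqref{eq:approx} for $\Omega_\infty$.
\item[(ii)] For every $1<K\le d^{1/4}$ there is $q\in(1,2]$ such that \eqref{eq:approx} can be achieved for $\Omega_q$ at strong size $d^C$, while
\[
c_1(\Omega_q)\ge0.3\exp\big(\tfrac12\sqrt{\log d\,\log K}\big).
\]
\end{itemize}
\end{proposition}

By (i), the bound on $c_p$ in Theorem \ref{thm:sep}(i) is attained up to a constant for all $K_0\le K\le k/\log^2k$. Also, the exponent $2$ in Theorem \ref{thm:norm} cannot be lowered. By (ii), the exponential factor in Theorem \ref{thm:norm} is necessary, apart from the constant $5$. The two tasks therefore behave differently. At polynomial size and fixed $K>1$, a body that can be separated has polylogarithmic distortion. A norm that can be approximated may have distortion $\exp(\Theta(\sqrt{\log d}))$.

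The theorems do need high accuracy or a large domain. The sum of $d$ ridge functions $\sum_ix_i^4$ separates the $\ell_4$ ball with gap $2$ when $R=1$. Polynomials in this sum approximate the $\ell_4$ norm to any \emph{fixed} accuracy at polynomial size. We have not optimized the powers of $d$ in \eqref{eq:approx} and in $R=d^2$.

\section{Proofs}

\paragraph*{Notation.}
For $F(x)=\int e^{i\xi^Tx}\dd\mu(\xi)$ on all of $\RR^d$, put $\|F\|_\cF=|\mu|(\RR^d)$. This norm dominates $\sup|F|$, is submultiplicative and dilation invariant, and does not increase on taking real parts. By Bochner's theorem, $\|F\|_\cF=F(0)$ for continuous positive definite $F$. By Plancherel and Cauchy--Schwarz,
\begin{equation}\label{eq:corr}
\Big\|\int u(y+\cdot)v(y)\dd y\Big\|_\cF\le\|u\|_{L^2}\|v\|_{L^2}.
\end{equation}

Let $\BB$ be the Euclidean unit ball. Size and distortion are invariant under linear changes of variables. In proofs about a general body we therefore assume John's position:
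\begin{equation}\label{eq:john}
\BB\subset\Omega\subset\sqrt d\,\BB,\qquad\text{so that}\qquad N\le\|\cdot\|_2\le\sqrt d\,N,\qquad\|\cdot\|_2\le\|\cdot\|_\Omega\le\sqrt d\,\|\cdot\|_2.
\end{equation}

\subsection{Proof of Theorem \ref{thm:norm}}

We first find a certificate for large distortion. For a positive measure $\nu$ on $\Omega\setminus\{0\}$ with $\int N\dd\nu<\infty$, let
\[
\psi_\nu(\xi)=\int(1-\cos\xi^Tx)\dd\nu(x).
\]
For $D\ge1$, call two such measures $(\alpha,\beta)$ a \emph{$D$-pair} if
\[
\beta\text{ is a probability measure on }\partial\Omega,\qquad\int N\dd\alpha\le\frac1D,\qquad\psi_\beta\le\psi_\alpha\ \text{ on }\RR^d.
\]
Thus $\alpha$ is much smaller than $\beta$ as measured by $N$, but dominates $\beta$ at every frequency.

\begin{lemma}\label{lem:dual}
If no $D$-pair exists, then $c_p(\Omega)\lesssim_pD$ for $0<p<1$, and $c_1(\Omega)\lesssim D\log d$.
\end{lemma}

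\begin{proof}
Consider finite sums $\phi(x)=\sum_ja_j(1-\cos\xi_j^Tx)$ with $a_j\ge0$. We claim that one of them satisfies
\begin{equation}\label{eq:phi}
\phi\le DN\ \text{ on }\Omega,\qquad\phi\ge1\ \text{ on }\partial\Omega.
\end{equation}
The function $\phi/N$ is continuous on $\Omega$ when given the value $0$ at the origin. If the claim fails, the convex cone of pairs $(\phi/N,\phi|_{\partial\Omega})$ in $C(\Omega)\times C(\partial\Omega)$ misses the open convex set
\[
O=\{(g,h):\max g<D,\ \min h>1\}.
\]
By Hahn--Banach, there are signed measures $\gamma$ and $\beta$ such that $\int h\dd\beta-\int g\dd\gamma$ is nonpositive on the cone and positive on $O$. Both measures are nonnegative, because $O$ is stable under decreasing $g$ and increasing $h$. Letting $(g,h)$ tend to the constants $(D,1)$ gives $\beta(\partial\Omega)\ge D\gamma(\Omega)$. In particular $\beta\ne0$, and we may scale both measures so that $\beta(\partial\Omega)=1$. Put $\alpha=\gamma/N$ on $\Omega\setminus\{0\}$. Testing with $\phi=1-\cos\xi^Tx$ shows that $(\alpha,\beta)$ is a $D$-pair. This contradiction proves the claim.

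Let $W$ be the compound Poisson vector with $\EE e^{iW^Tx}=e^{-\phi(x)}$. For $x\in\Omega$ and $t\ge2$, the truncation inequality for characteristic functions and \eqref{eq:phi} give
\begin{equation}\label{eq:tail}
\PP(|W^Tx|>t)\le t\int_0^{2/t}\big(1-e^{-\phi(rx)}\big)\dd r\le\frac{2D}t.
\end{equation}
The bound $2D/t$ is trivial for $t<2$. Now let $N(x)=1$ and $p<1$. From $1-\cos t\le2|t|^p$ and \eqref{eq:tail} we get
\[
\tfrac12(1-e^{-1})\le\EE|W^Tx|^p\le\frac{(2D)^p}{1-p}.
\]
This proves the bound on $c_p$.

For $p=1$, let $W'=W$ if $\|W\|_\Omega\le20Dd^2$, and $W'=0$ otherwise. By \eqref{eq:john}, $\|W\|_\Omega\le d\max_i|W_i|$. Applying \eqref{eq:tail} to the coordinate vectors gives $\PP(W'\ne W)\le1/10$. Since $1-\cos t\le|t|$, for $N(x)=1$ we obtain
\[
1-e^{-1}-\tfrac15\le\EE|W'^Tx|\le\int_0^{20Dd^2}\min(1,2D/t)\dd t\lesssim D\log d.\qedhere
\]
\end{proof}

We next turn a $D$-pair into random inputs. For $\nu$ as above, let $Z[\nu]=\sum_i\varepsilon_ix_i$, where $\{x_i\}$ is a Poisson process of intensity $\nu$ and the $\varepsilon_i$ are independent uniform signs. By Campbell's theorem \cite{Kin93}, the sum converges absolutely and
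\begin{equation}\label{eq:campbell}
\EE e^{i\xi^TZ[\nu]}=e^{-\psi_\nu(\xi)},\qquad\EE N(Z[\nu])\le\int N\dd\nu,\qquad\EE e^{N(Z[\nu])}\le e^{2\int N\dd\nu}.
\end{equation}
The last bound uses $e^t-1\le2t$ on $[0,1]$. Also, $Z[\nu+\nu']$ has the law of an independent sum $Z[\nu]+Z[\nu']$.

\begin{lemma}\label{lem:poisson}
Let $(\alpha,\beta)$ be a $D$-pair and $T>0$. Put $Z_t=Z[T\alpha+t\beta]$ for $t\ge0$. Then $\EE N(Z_0)\le T/D$, and $\EE e^{N(Z_t)}\le e^{4T}$ for $0\le t\le T$. If $\|F\|_\cF<\infty$, then $t\mapsto\EE F(Z_t)$ extends analytically to $\{\operatorname{Re}t>-T\}$ and is bounded there by $\|F\|_\cF$.
\end{lemma}

\begin{proof}
The moment bounds follow from \eqref{eq:campbell}. So does the formula
\begin{equation}\label{eq:laplace}
\EE F(Z_t)=\int e^{-T\psi_\alpha(\xi)-t\psi_\beta(\xi)}\dd\mu(\xi),
\end{equation}
where $\mu$ represents $F$. As $0\le\psi_\beta\le\psi_\alpha$, the integrand has modulus at most one when $\operatorname{Re}t>-T$.
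\end{proof}

On $[0,T]$, such a function behaves like a polynomial of logarithmic degree. We need this in the following form.

\begin{lemma}\label{lem:markov}
Let $G$ be analytic on $\{\operatorname{Re}t>-T\}$ with $|G|\le V$, and put $Q(t)=(G(t)-G(0))/t$. Let $n\ge2$ be an integer and $A\ge2^{-n}V/T$. If $|Q|\le A$ on $[T/n^2,T]$, then
\[
|Q|\lesssim A\qquad\text{and}\qquad|Q'|\lesssim An^2/T\qquad\text{on }[0,T].
\]
\end{lemma}

\begin{proof}
We have $|Q|\le2V/T$ on the half-plane, directly for $|t|\ge T$ and by the Schwarz lemma for $|t|<T$. The half-plane contains the Bernstein ellipse of $[0,T]$ with parameter $4$. Hence the $j$th Chebyshev coefficient of $Q$ on $[0,T]$ is at most $4^{1-j}V/T$ in modulus \cite[Theorem 8.1]{Tre13}. Let $P$ be the partial sum of degree $n$. On $[0,T]$,
\[
|Q-P|+T|Q'-P'|\lesssim\frac VT\sum_{j>n}j^24^{-j}\lesssim A.
\]
In particular $|P|\lesssim A$ on $[T/n^2,T]$. By the extremal growth property of Chebyshev polynomials,
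\[
\max_{[0,T]}|P|\le\Big(\frac{n+1}{n-1}\Big)^n\max_{[T/n^2,T]}|P|\le9\max_{[T/n^2,T]}|P|\lesssim A.
\]
Markov's inequality, $\max_{[0,T]}|P'|\le(2n^2/T)\max_{[0,T]}|P|$, completes the proof.
\end{proof}

The next lemma is the main step. The norm of a sum of $t$ random jumps eventually grows no faster than $\sqrt t$. Lemma \ref{lem:markov} shows that if $N$ is close to a Barron function, then this growth can depart from linear growth only slowly.

\begin{lemma}\label{lem:main}
Let $K,M,D\ge1$. Suppose that a $D$-pair exists, and that a real function $F$ with $\|F\|_\cF\le M$ satisfies $N-1/D\le F\le KN+1/D$ on $\Omega$. Then for every integer $J\ge1$,
\[
D\lesssim J^2K^{J+2}d^{1/J}\log^2(2MD).
\]
\end{lemma}

\begin{proof}
Let $(\alpha,\beta)$ be a $D$-pair. Put $H(t)=\EE N(Z[t\beta])$ and $h(t)=H(t)/t$. Then
\begin{equation}\label{eq:h}
h(1)\ge e^{-1},\qquad h(t)\le\sqrt{d/t},\qquad h(t)\le2h(v)\ \text{ for }t\ge v>0.
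\end{equation}
The first bound holds because $Z[\beta]$ consists of exactly one jump with probability $e^{-1}$. The second follows from $\EE\|Z[t\beta]\|_2^2\le td$ and \eqref{eq:john}. For the third, $H$ is nondecreasing by Jensen's inequality and subadditive by the triangle inequality, so $H(t)\le\lceil t/v\rceil H(v)$.

\smallskip\noindent\textbf{One scale.} Fix $u,L\ge1$ and set
\[
n=\lceil\log_2(12MD)\rceil,\qquad v=Lu,\qquad T=Jn^2v,\qquad R=6T,\qquad\tau=T/D.
\]
Let $Z_t$ be as in Lemma \ref{lem:poisson}, and let $G(t)=R\,\EE F(Z_t/R)$. Then $G$ is analytic on $\{\operatorname{Re}t>-T\}$ and bounded there by $V=6TM$.

Let $0\le t\le T$. Jensen's inequality and the triangle inequality give
\[
H(t)\le\EE N(Z_t)\le H(t)+\tau.
\]
By the exponential moment bound, the event $E=\{N(Z_t)>R\}$ satisfies $\PP(E)\le e^{-2T}$ and $\EE[N(Z_t)1_E]\le Re^{-2T}$. We use the hypothesis on $F$ outside $E$, and $|F|\le M$ on $E$. Since $T\ge n$, we have $(M+1)e^{-2T}\le1/D$. The errors therefore total at most $2R/D=12\tau$, and
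\[
H(t)-12\tau\le G(t)\le K(H(t)+\tau)+12\tau.
\]
As $H(0)=0$, the function $Q(t)=(G(t)-G(0))/t$ satisfies
\begin{equation}\label{eq:Q}
h(t)-25K\tau/t\le Q(t)\le Kh(t)+25K\tau/t,\qquad0<t\le T.
\end{equation}

Put $A=2Kh(v)+25K\tau/u$. Since $T/n^2\ge v\ge u$, \eqref{eq:h} and \eqref{eq:Q} give $|Q|\le A$ on $[T/n^2,T]$. Moreover, $A\ge1/D\ge2^{-n}V/T$. Lemma \ref{lem:markov} now yields
\[
Q(u)\le Q(v)+CAn^2v/T=Q(v)+CA/J.
\]
Inserting \eqref{eq:Q} and $\tau/u=JLn^2/D$, we obtain
\begin{equation}\label{eq:rec}
h(u)\le K\Big(1+\frac CJ\Big)h(Lu)+\frac{CKJLn^2}D.
\end{equation}

\smallskip\noindent\textbf{Iteration.} Apply \eqref{eq:rec} for $u=1,L,\dots,L^{J-1}$. With \eqref{eq:h} and $(1+C/J)^J\le e^C$, this gives
\[
1\le C_1K^J\Big(\sqrt{d/L^J}+\frac{J^2Ln^2}D\Big)
\]
for an absolute constant $C_1\ge1$. Choose $L=K^2(4C_1^2d)^{1/J}$. The first term then contributes $1/2$, so $D\le2C_1K^JJ^2Ln^2$.
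\end{proof}

It remains to pass between size and $\|\cdot\|_\cF$. We say that $g$ \emph{$\eta$-tracks} $f$ on a set $U$ if
\[
\inf_{x+\eta\Omega}f-\eta\le g(x)\le\sup_{x+\eta\Omega}f+\eta\qquad\text{for all }x\in U.
\]

\begin{lemma}\label{lem:convert}
Let $M\ge1$ and $0<\eta\le1/4$.
\begin{itemize}
\item[(i)] If $f$ has size at most $M$ on $\Omega$ and $|f|\le M$ there, then some real $F$ with $\|F\|_\cF\le(dM/\eta)^C$ $\eta$-tracks $f$ on $\Omega/(2d)$.
\item[(ii)] If $F$ is real and $\|F\|_\cF\le M$, then some network of strong size at most $(dM/\eta)^C$ on $\Omega$ $\eta$-tracks $F$ on $\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) In cases (a) and (b) of Definition \ref{def:size}, \eqref{eq:wu} provides a real extension $F$ of $f$ with $\|F\|_\cF\lesssim M$. So we consider case (c).

Let $n=\lceil8Md/\eta^3\rceil$. For $x\in\BB$, put $\tilde x=(x,\sqrt{1-\|x\|_2^2})\in\mathbb S^d$. Let $\zeta\in\mathbb S^d$ be random with density proportional to $(1+\tilde x^T\zeta)^n$, and let $\zeta'\in\BB$ consist of its first $d$ coordinates. Define $P(x)=\EE f(\zeta')$, so that $|P|\le M$ on $\BB$. The variable $(1+\tilde x^T\zeta)/2$ has law $\mathrm{Beta}(n+d/2,d/2)$. Hence
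\[
\EE N(\zeta'-x)^2\le\EE\|\zeta-\tilde x\|_2^2=\frac{2d}{n+d}.
\]
It follows that $\PP(N(\zeta'-x)>\eta)\le\eta/(4M)$. For $x\in\Omega/(2d)$, the value $P(x)$ thus lies between $\inf_{x+\eta\Omega}f-\eta/2$ and $\sup_{x+\eta\Omega}f+\eta/2$.

As a function of $\tilde x\in\mathbb S^d$, the average $\EE g_j(w_j^T\zeta')$ is a polynomial of degree at most $n$. It is invariant under the orthogonal maps that fix $(w_j,0)$, so it is a polynomial of degree at most $n$ in $w_j^Tx$. Consequently the kernel $P(x-y)$ on $\BB'\times\BB'$, where $\BB'=\BB/2$, has rank at most $r=m(n+1)$. Its singular value decomposition reads
\[
\frac{P(x-y)}{\vol\BB'}=\sum_{i\le r}\lambda_iu_i(x)v_i(y),\qquad\|u_i\|_{L^2(\BB')}=\|v_i\|_{L^2(\BB')}=1,\qquad\sum_i\lambda_i^2\le M^2.
\]
Extend $u_i$ and $v_i$ by zero, put $x=y+z$, and integrate in $y$. The left side becomes $P(z)\omega(z)$, where $\omega(z)=\vol(\BB'\cap(\BB'-z))/\vol\BB'$. By \eqref{eq:corr},
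\[
\|P\omega\|_\cF\le M\sqrt r,\qquad\|\omega\|_\cF\le1.
\]
A hyperplane projection of $\BB'$ has $(d-1)$-dimensional volume at most $\sqrt d\,\vol\BB'$. Therefore $\omega(z)\ge1-\sqrt d\,\|z\|_2\ge1/2$ on $\Omega/(2d)$. Let $l=\lceil\log_2(2M/\eta)\rceil$ and
\[
F=P\cdot\big(1-(1-\omega)^l\big)=P\omega\sum_{i<l}(1-\omega)^i.
\]
Then $|F-P|\le\eta/2$ on $\Omega/(2d)$ and $\|F\|_\cF\le2^lM\sqrt r$, as required.

(ii) Let $\rho$ be the law of a sum of $s+1$ independent uniform vectors in $[-\theta,\theta]^d$, where $\theta=\eta/((s+1)\sqrt d)$. It is supported in $\eta\Omega$, and its characteristic function has modulus at most $\min\{1,1/(\theta\|\xi\|_\infty)\}^{s+1}$. Since $\|\xi\|_\Omega\le d\|\xi\|_\infty$, we have
\[
\|F*\rho\|_{\cF_{s+1}(\Omega)}\le M(1+d/\theta)^{s+1}.
\]
By \eqref{eq:wu} and the homogeneity of $\sigma$, we can write $F*\rho=B\,\EE[a\sigma(w^Tx+b)]$ on $\Omega$, with $|a|\le1$, $\|w\|_\Omega+|b|\le1$ and $B\lesssim M(1+d/\theta)^{s+1}$. Replace the expectation by the average of $m$ independent samples. By symmetrization and contraction \cite{LT91}, and then \eqref{eq:john}, the expected uniform error on $\Omega$ is at most
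\[
\frac{CB}m\Big(\EE\Big\|\sum_j\varepsilon_jw_j\Big\|_\Omega+\EE\Big|\sum_j\varepsilon_jb_j\Big|\Big)\lesssim B\sqrt{d/m}.
\]
So some sample with $m=\lceil CdB^2/\eta^2\rceil$ has error at most $\eta$. The resulting network has $\cB_s$ norm at most $B$, and $\cF_0$ norm $\lesssim B$ by \eqref{eq:wu}.
\end{proof}

\paragraph*{The proof of Theorem \ref{thm:norm}.}
Since $c_1(\Omega)\le\sqrt d$, we may assume $K\le\sqrt d$. Then $|f|\le2\sqrt d$ on $\Omega$. We may also assume $M\ge2\sqrt d$, as this changes $\log(dM)$ by at most a constant factor. Take $F$ from Lemma \ref{lem:convert}(i) with $\eta=d^{-3}$, and put $\tilde F(x)=2d\,F(x/(2d))$. Then
\[
\|\tilde F\|_\cF\le(dM)^C,\qquad N-6/d\le\tilde F\le KN+6/d\ \text{ on }\Omega.
\]
Let $S=\sqrt{\log d\log K}$ and $J=\lceil\min\{\log d,\sqrt{\log d/\log K}\}\rceil$, where the second entry is $\infty$ if $K=1$. Since $\log K\le S$, we have $K^{J+2}\le e^{4S}$. Also $d^{1/J}\le e^{1+S}$ and $J\lesssim\log d$. By Lemma \ref{lem:main}, if a $D$-pair exists with $D\le d/6$, then
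\[
D\le D_0:=C(\log d)^2\log^2(dM)\,e^{5S},
\]
where we take $C$ large enough that $D_0\ge1$. If $2D_0\le d/6$, no $2D_0$-pair exists, and Lemma \ref{lem:dual} gives $c_1(\Omega)\lesssim D_0\log d$. Otherwise the same bound follows from $c_1(\Omega)\le\sqrt d$.\qed

\subsection{Proof of Theorem \ref{thm:sep} and Its Consequences}

For a bounded classifier, one scale is enough.

\begin{lemma}\label{lem:sep}
There is an absolute constant $C_0\ge1$ with the following property. Let $K,M\ge1$, $n=\lceil\log_2(4M)\rceil$ and $T=C_0n^2$. Suppose that a real function $F$ with $\|F\|_\cF\le M$ satisfies
\[
|F|\le2\ \text{ on }16T\Omega,\qquad F\le\tfrac25\ \text{ where }N\le\tfrac1{2K},\qquad F\ge\tfrac35\ \text{ where }\tfrac32\le N\le\tfrac52.
\]
Then no $400KT$-pair exists.
\end{lemma}

\begin{proof}
Suppose that $(\alpha,\beta)$ is such a pair. Let $G(t)=\EE F(2Z_t)$, with $Z_t$ as in Lemma \ref{lem:poisson}. For $0\le t\le T$,
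\[
\PP\big(N(2Z_t)>16T-2\big)\le e^{1-4T}\le\frac1{100M}.
\]
Hence $|G|\le3$ on $[0,T]$. Lemma \ref{lem:markov} with $V=M$ and $A=6n^2/T$ gives $|G'(0)|\lesssim1/C_0$.

On the other hand, differentiating \eqref{eq:laplace} gives
\[
G'(0)=\EE\big[F(2Z_0+2\varepsilon y)-F(2Z_0)\big],
\]
where $y\sim\beta$, the uniform sign $\varepsilon$ and $Z_0$ are independent. Since $\EE N(Z_0)\le1/(400K)$, we have $N(2Z_0)\le1/(2K)$ with probability at least $0.99$. On this event the difference in brackets is at least $1/5$. It is at least $-4$ whenever $N(2Z_0)\le16T-2$, and it is always at least $-2M$. Thus
\[
G'(0)\ge0.198-0.04-0.02>0.1.
\]
This is a contradiction when $C_0$ is large enough.
\end{proof}

\paragraph*{The proof of Theorem \ref{thm:sep}.}
For (ii), \eqref{eq:wu} gives a real extension $F$ of $f$ with $\|F\|_\cF\lesssim M$. Lemmas \ref{lem:sep} and \ref{lem:dual} then give the bound.

For (i), we may assume $K\le\sqrt d$. Apply Lemma \ref{lem:convert}(i) to the body $d^2\Omega$ with $\eta=1/(20Kd^2)$. We obtain $F$ with $\|F\|_\cF\le M'=(dM)^C$. For $x\in(d/2)\Omega$, the value $F(x)$ lies, up to an error of $1/20$, between the infimum and the supremum of $f$ on $x+\Omega/(20K)$. Let $T\lesssim\log^2(dM)$ be the number that Lemma \ref{lem:sep} associates with $M'$. If $16T\le d/2$, then $F$ satisfies the hypotheses of that lemma, and Lemma \ref{lem:dual} gives both bounds. Otherwise $\log^2(dM)\gtrsim d$, and both bounds follow from John's theorem.

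For the converse, suppose first that a function $F$ on $\RR^d$ satisfies
\begin{equation}\label{eq:model}
0\le F\le1,\qquad F\le0.1\ \text{ where }N\le2/K,\qquad F\ge0.9\ \text{ where }N\ge1/2.
\end{equation}
Apply Lemma \ref{lem:convert}(ii) to $0.9F$ and the body $d^2\Omega$, with $\eta=1/(10Kd^2)$. The resulting network separates $\Omega$ with gap $K$ on $d^2\Omega$, and its strong size is at most $(2dK\|F\|_\cF)^C$.

Now choose $W$ as in the definition of $c_p(\Omega)$ with $D=2c_p(\Omega)$, and let $F(x)=1-\exp(-6\,\EE|W^Tx|^p)$. The exponential is the characteristic function of a symmetric $p$-stable vector, so $\|F\|_\cF\le2$. Moreover, \eqref{eq:model} holds with $K=2\cdot60^{1/p}D$.\qed

\paragraph*{The proof of Corollary \ref{cor:char}.}
Theorem \ref{thm:sep} shows that (i) and (iii) are equivalent. Theorem \ref{thm:norm} with $K=1$ shows that (ii) implies (i). Both implications toward (i) allow quasi-polynomial size.

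To see that (i) implies (ii), let $\Lambda$ be the $4$-periodic function equal to $|t|$ on $[-2,2]$. Its Fourier series gives $\|\Lambda\|_\cF=2$. Suppose that $g(x)=\EE|W^Tx|$ satisfies $g\le MN$. By \eqref{eq:john},
\[
\EE\|W\|_\Omega\le\sqrt d\sum_i\EE|W_i|\le d^{3/2}M.
\]
On $2\Omega$ the function $g$ agrees with $\EE\big[\|W\|_\Omega\Lambda(W^Tx/\|W\|_\Omega)\big]$, whose $\cF$ norm is at most $2d^{3/2}M$. Under (i), we can choose $N_d'$ of the form $\EE|W^Tx|$. We apply the estimate on the unit ball of $N_d'$ with $M=1$, and then Lemma \ref{lem:convert}(ii) with $\eta=\epsilon/4$. This gives (ii) with strong size.\qed

\medskip
The same estimate proves the statement about zonoids in the introduction. Let $\Omega$ be the polar of $P$. Then $N$ is the difference of the support functions of $Z_2$ and $Z_1$. Each of them has the form $\EE|W^Tx|$ and is at most $MN$. So $\|N\|_{\cF_0(\Omega)}\le4d^{3/2}M$, and Theorem \ref{thm:norm} applies with $f=N$ and $K=1$.

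\begin{corollary}\label{cor:quantum}
Suppose that two parties holding $x,y\in\RR^d$ can distinguish $N(x-y)\le1/K$ from $N(x-y)\ge1$ with error at most $1/3$, using $b\ge1$ qubits of communication and shared entanglement. Then $c_p(\Omega)\lesssim_pKb^2$ for $0<p<1$.
\end{corollary}

\begin{proof}
Let $U$ be a large cube. Round each $x\in U$ to a point $[x]$ of a finite grid, so that $N(x-[x])\le1/(4K)$. By \cite{LS09}, on this finite set of inputs the probability of answering ``far'' has the form $\langle u_x,v_y\rangle$, with $\|u_x\|_2,\|v_y\|_2\le2^{Cb}$. Put
\[
F(z)=\frac1{\vol U}\int_{U\cap(U-z)}\langle u_{[y+z]},v_{[y]}\rangle\dd y.
\]
Then $0\le F\le1$, and $\|F\|_\cF\le2^{2Cb}$ by \eqref{eq:corr} and Cauchy--Schwarz. If $U$ is large enough, $F$ satisfies the hypotheses of Lemma \ref{lem:sep}. Lemma \ref{lem:dual} finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{pro:tight}}

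In this subsection $N$ is the mixed norm, in the original matrix coordinates.

\paragraph*{The distortion.}
The lower bound is a form of the Kwapie\'n--Sch\"utt inequality \cite{KS89}, and we include a short proof. Define a random matrix $X$ with independent rows as follows. In each row, one uniformly chosen entry takes the values $-1,0,1$ with probabilities $1/4,1/2,1/4$, and the other entries vanish. Let $Y$ vanish outside one uniformly chosen row. The entries of that row are independent, and each is a difference of two independent $\mathrm{Poisson}(1/4)$ variables.

For a matrix $\xi$, put $a_j=\frac12\sum_l(1-\cos\xi_{jl})\in[0,k]$. By Jensen's inequality,
\[
\EE\cos\langle\xi,Y\rangle=\frac1k\sum_je^{-a_j}\ge e^{-\sum_ja_j/k}\ge\prod_j\Big(1-\frac{a_j}k\Big)=\EE\cos\langle\xi,X\rangle.
\]
Since $|t|^p$ is a positive multiple of $\int_0^\infty(1-\cos rt)r^{-1-p}\dd r$, it follows that $\EE|\langle\xi,Y\rangle|^p\le\EE|\langle\xi,X\rangle|^p$ for all $\xi$. Averaging over $\xi=W$ gives
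\[
\EE N(Y)^p\le c_p(\Omega_q)^p\,\EE N(X)^p\le c_p(\Omega_q)^pk^{p/q}.
\]
Let $B\le k$ be the number of nonzero entries of $Y$. Then $N(Y)^p\ge B^p\ge k^{p-1}B$, and $\EE B\ge\frac12e^{-1/2}k\ge0.3k$. This proves the bound.

\paragraph*{Part (i).}
We use a polynomial version of the search algorithm of H{\o}yer, Mosca and de Wolf \cite{HMW03}, which alternates amplification with error reduction. Let $b=\lfloor K/K_0\rfloor$, where $K_0$ will be a large absolute constant. Split the rows into $l=\lceil k/b\rceil\lesssim k/K$ groups of at most $b$ rows. Let $t_j(x)$ be the $\ell_1$ norm of the $j$th group, so that $N\le\max_jt_j\le bN$. Put $z_j=1-e^{-6t_j}$. Since $e^{-6t_j}$ is positive definite, $\|1-z_j\|_\cF=1$ and $\|z_j\|_\cF\le2$.

Let $\varphi_i(z)=\PP(\mathrm{Bin}(2i+1,z)>i)$. A union bound, symmetry and the binomial expansion give, for $z\in[0,1]$,
\[
\varphi_i(z)\le(4z)^{i+1},\qquad1-\varphi_i(z)\le(4(1-z))^{i+1},\qquad\|\varphi_i(z_j)\|_\cF\le3^{2i+1}.
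\]
Let $n\ge0$ be the least integer with $9^n\ge l$. Define $U_0=1$ and
\[
S_r=9^{-n}\sum_{j=1}^l\prod_{i=0}^r\varphi_i(z_j),\qquad P_r=U_rS_r,\qquad U_{r+1}=U_r(3-4P_r)^2,\qquad F=1-\prod_{r=0}^n(1-P_r)^{18}.
\]
We have $0\le S_{r+1}\le S_r\le1$, so $0\le P_{r+1}\le P_r(3-4P_r)^2$. The identity $1-t(3-4t)^2=(1-t)(1-4t)^2$ now shows by induction that $0\le P_r\le1$. Hence $0\le F\le1$ and $U_r\le9^r$.

\emph{Small inputs.} Put $\delta=24bN(x)$. If $\delta\le1/18$, then every $\varphi_i(z_j)$ is at most $\delta$. So $P_r\le9^r\delta^{r+1}$ and $F\le18\sum_rP_r\le36\delta$. The bound $F\le36\delta$ is trivial for larger $\delta$. Thus $F\le864bN$ everywhere.

\emph{Large inputs.} If $N(x)\ge1/2$, then $1-z_j\le e^{-3}<1/20$ for some $j$. Therefore
\[
S_n\ge9^{-n}\Big(1-\sum_{i\ge0}5^{-i-1}\Big)=\tfrac34\,9^{-n}.
\]
If $\sum_{r\le n}P_r\le1/6$, then $U_n\ge9^n(1-\frac83\cdot\frac16)=\frac59\,9^n$. This gives $P_n\ge5/12$, a contradiction. So $\sum_{r\le n}P_r>1/6$, and $F\ge1-e^{-3}>0.9$.

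\emph{The spectral norm.} We have $\|S_r\|_\cF\le3^{(r+1)^2}$. The numbers $\lambda_r=\log\max(1,\|U_r\|_\cF)$ therefore satisfy $\lambda_0=0$ and $\lambda_{r+1}\le3\lambda_r+C(r+1)^2$. It follows that $\lambda_r\lesssim3^r$ and
\[
\|F\|_\cF\le\exp(C3^n)\le\exp\big(C\sqrt{k/K}\big).
\]

For $K_0\ge17280$, the function $F$ satisfies \eqref{eq:model}. This proves the claim about separation. For \eqref{eq:approx}, let
\[
\Phi(x)=3\sum_{i\ge0}2^{-i}F(2^{i-1}x)^2,\qquad\text{so that}\qquad\|\Phi\|_\cF\le6\|F\|_\cF^2.
\]
The bound $F\le\min(1,864bN)$ gives $\Phi\le C'bN$, with an absolute constant $C'$ independent of $K_0$. We take $K_0\ge C'$. If $0<N(x)\le2$, the least $i\ge0$ with $2^iN(x)\ge1$ contributes at least $3\cdot0.81\cdot N(x)/2\ge N(x)$. Hence $N\le\Phi\le KN$ on $2\Omega_\infty$. Lemma \ref{lem:convert}(ii) with $\eta=d^{-3}/(K+1)$ gives the required network.

\paragraph*{Part (ii).}
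Choose $q\in(1,2]$ with $K=k^{(q-1)^2/q}$. Then
\[
\log k^{1-1/q}=\sqrt{\log k\,\log K/q}\ge\tfrac12\sqrt{\log d\,\log K},
\]
which gives the bound on $c_1(\Omega_q)$. Put $r_j=\|x_j\|_1+d^{-4}$, $r=(r_1,\dots,r_k)$, and
\[
\Phi(x)=K\,\frac{\|r\|_q^q}{\|r\|_1^{q-1}}=K\sum_{j=1}^kr_j^2\cdot r_j^{q-2}\cdot\|r\|_1^{1-q}.
\]
Since $\|r\|_q\le\|r\|_1\le k^{1-1/q}\|r\|_q$, we have $\|r\|_q\le\Phi\le K\|r\|_q$. Therefore $N\le\Phi\le KN+d^{-3}$.

For $0\le a\le1$ and $c>0$, the function $t\mapsto(t+c)^{-a}$ is a positive mixture of the functions $e^{-\lambda t}$, $\lambda\ge0$, with total mass $c^{-a}$. So $r_j^{q-2}$ and $\|r\|_1^{1-q}$ are positive definite functions of $x$, and each has $\cF$ norm at most $d^4$. On $2\Omega_q$ we have $r_j=\sum_l\Lambda(x_{jl})+d^{-4}$, and the right side has $\cF$ norm at most $2k+1$. Thus $\Phi$ agrees on $2\Omega_q$ with a real function of $\cF$ norm at most $d^C$. Lemma \ref{lem:convert}(ii) with $\eta=d^{-3}/(K+1)$ gives a network of strong size at most $d^C$ that satisfies \eqref{eq:approx}.\qed

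\section{Concluding Remark}

For norms and symmetric convex bodies, the power of two-layer networks in high dimensions is governed by one classical invariant, the distortion in $L_1$. At polynomial size, signed weights and arbitrary activations extend the reach of positive ReLU networks by only a polylogarithmic factor, both for accurate approximation and for classification. For approximation within a constant factor, the gain can be $\exp(\Theta(\sqrt{\log d}))$ and no more.

Several questions remain. We do not know the best constant in the exponent of Theorem \ref{thm:norm}, which lies between $1/2$ and $5$, or the best power of $\log d$ when $K=1$. Our results concern uniform error, and a prescribed input distribution may lead to a different answer. Finally, the $\ell_4$ example shows that more norms become accessible when the accuracy is a fixed constant. We do not have a geometric description of that larger class.

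\end{document}
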